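# Last-Iterate Lower Bounds for the Bregman Halpern–Tseng Method for Split Equality Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Summary**

Zegeye et al. proved strong convergence of an anchored Tseng method for split equality problems, for Bregman kernels that are strongly convex together with their conjugates. We ask whether this theorem can be given a rate. We take constant step sizes and nonincreasing anchoring weights $\alpha_n\to0$, and we measure the residual of the last iterate in the worst case over spaces, kernels and operators with fixed constants. For the split equality problem, no choice of such weights gives a uniform rate. For a single inclusion, with no inertia and $\alpha_n=(n+1)^{-a}$, $0<a\le1$, the exact order is $n^{-\min\{a/2,\,1-a\}}$, and no nonincreasing weights give $o(n^{-1/3})$. Our examples are linear problems in infinite-dimensional Hilbert spaces, with kernels whose condition number is arbitrarily close to one.

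**KEYWORDS:** Split equality problem, monotone inclusion, Halpern iteration, Tseng's method, Bregman distance, lower bound

## 1 | INTRODUCTION

Throughout, Banach spaces are real and reflexive. For $0<\mu<1$, let $\mathcal F_\mu(E)$ be the class of differentiable functions $f:E\to\mathbb R$ such that $f$ and its conjugate $f^*$ are both strongly convex with constant $\mu$. We call such an $f$ a *kernel*. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$

Let $A,\hat A$ be single-valued monotone mappings and $B,\hat B$ maximal monotone mappings on $E_1,E_2$, respectively. Let $S:E_1\to E_3$ and $K:E_2\to E_3$ be bounded and linear. The *split equality monotone inclusion problem* asks for $(p,\hat p)$ with
$$0\in(A+B)p,\qquad 0\in(\hat A+\hat B)\hat p,\qquad Sp=K\hat p. \tag{1}$$
When $E_2=\{0\}$ and $S=0$, we speak of a *single inclusion*.

Zegeye et al. [1] solved (1), together with additional $f$-fixed point constraints, by combining a coupling step, Tseng's splitting [2] and Halpern's anchoring [3]. Their theorem gives strong convergence but no rate. Their experiment uses the quadratic kernel and the weights $\alpha_n=(n+1)^{-a}$, and it converges faster as $a$ approaches one.

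Anchoring is known to produce good rates in other settings. In 2017, Sabach and Shtern [4] proved an $O(1/n)$ residual bound for nonexpansive mappings, and Lieder [5] later found the sharp constant in Hilbert spaces. In 2021, Yoon and Ryu [6] obtained this order for an anchored extragradient method. In 2026, Chen [7] analysed several anchored schemes by tracking the Tikhonov path, an idea that also appears in the work of Bruck [8].

Other kernels behave differently. Azizian et al. [9] related local rates of Bregman methods to the geometry near a solution. In 2024, Cai et al. [10] showed that optimistic multiplicative weights has no uniform last-iterate rate. Their example has no anchor and relies on the boundary of the simplex. In 2026, Vansover-Hager et al. [11] showed that mirror descent can be exponentially sensitive to its initial point, and they proposed anchoring as a remedy. The method of [1] has both an anchor and a well-conditioned kernel, which suggests the following question.

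**Question 1.** Can the convergence theorem of [1] be improved to a uniform rate for the residual of the last iterate, and which weights are best?

We answer it for constant step sizes and nonincreasing weights. The table gives the worst-case residual for $\alpha_n=(n+1)^{-a}$, $0<a<1$, without inertia.

| | Quadratic kernels, linear data | Kernels in $\mathcal F_\mu$, any fixed $\mu<1$ |
|---|---|---|
| Split equality | $O(n^{-a/2})$ | bounded away from $0$ (Theorem 1) |
| Single inclusion | $O(n^{-a})$ | exactly of order $n^{-\min\{a/2,1-a\}}$ (Theorem 2) |

The lower bounds on the right already hold for linear data, so the loss is caused by the kernel. No other nonincreasing weights give a uniform rate in the first row, or beat $n^{-1/3}$ in the second.

The proof uses two mechanisms. First, with a nonquadratic kernel, Tseng's step turns a steady push of size $\beta$ against a constraint into a slow rotation of radius about $\beta/\sqrt{\alpha_n}$. The anchor supplies a push of size $\alpha_n$, and the coupling step supplies one of size $\sqrt{\alpha_n}$. Second, a further small change of the kernel converts a slow displacement into a residual of comparable size at a prescribed iteration. The second mechanism was suggested by energy cascades in dyadic fluid models [12]. For the idea of fitting a kernel to a prescribed trajectory, see [13, 14].

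## 2 | PRELIMINARIES

The letters $c,C$ denote positive constants that do not depend on $n$. If $f\in\mathcal F_\mu(E)$, then $\nabla f$ and $\nabla f^*=(\nabla f)^{-1}$ are $\mu^{-1}$-Lipschitz, and
$$\tfrac{\mu}{2}\|x-y\|^2\le D_f(y,x)\le\tfrac1{2\mu}\|x-y\|^2 .$$
On a Hilbert space, if $f^*=\frac12\|\cdot\|^2+h$ and $\operatorname{Lip}(\nabla h)\le1-\mu$, then $f\in\mathcal F_\mu$.

**Lemma 1.** (cf. Tseng [2]) Let $f\in\mathcal F_\mu(E)$, let $A$ be monotone and $\theta$-Lipschitz with $\theta<\mu$, and let $B$ be maximal monotone. Put $y=(\nabla f+B)^{-1}(\nabla f(d)-Ad)$ and $\nabla f(u)=\nabla f(y)-Ay+Ad$. Then $\nabla f(d)-\nabla f(u)\in(A+B)y$, and for all $p^*\in(A+B)p$,
$$D_f(p,u)\le D_f(p,d)-\frac{\mu^2-\theta^2}{2\mu}\|y-d\|^2-\langle y-p,p^*\rangle .$$

*Proof.* The inclusion follows from the definitions. In the identity
$$D_f(p,u)=D_f(p,d)-D_f(y,d)+D_f(y,u)-\langle y-p,\nabla f(d)-\nabla f(u)\rangle,$$
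use monotonicity and the bound $D_f(y,u)\le\|Ay-Ad\|^2/(2\mu)$. ∎

**Lemma 2.** (Wells [15]; see [16, Theorem 3.4]) Attach a continuous affine function $\ell_p$ to each point $p$ of a subset $P$ of a Hilbert space. Suppose that, for all $p,p'\in P$,
$$\|\nabla\ell_p-\nabla\ell_{p'}\|\le\eta\|p-p'\|,\qquad|\ell_p(p)-\ell_{p'}(p)|\le\eta\|p-p'\|^2 .$$
Then there is a differentiable $h$ on the whole space with $\nabla h(p)=\nabla\ell_p$ on $P$ and $\operatorname{Lip}(\nabla h)\le5\eta$.

Indeed, the hypotheses imply condition $(W^{1,1})$ of [16] with constant $5\eta$.

**Lemma 3.** (Chung [17]) Let $\alpha_n=(n+1)^{-a}$, where either $0<a<1$ and $b\ge0$, or $a=1$ and $b=0$. Suppose that $F_n\ge0$, $F_1\le C_0$ and $F_{n+1}\le(1-c_0\alpha_n)F_n+C_0\alpha_nn^{-b}$, with $0<c_0\le1$. Then $F_n\le Cn^{-b}$, where $C$ depends only on $a,b,c_0,C_0$.

This follows by induction, since $(1-c_0\alpha_n/2)n^{-b}\le(n+1)^{-b}$ for large $n$.

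## 3 | MAIN RESULTS

Fix $0<\theta<\mu<1$ and $0<\gamma\le\mu/4$.

**Assumptions**

- (A1) $f\in\mathcal F_\mu(E_1)$ and $g\in\mathcal F_\mu(E_2)$.
- (A2) $A,\hat A$ are monotone and $\theta$-Lipschitz, and $B,\hat B$ are maximal monotone.
- (A3) $\|S\|,\|K\|\le1$, and (1) has a solution $(p,\hat p)$.
- (A4) $\{\alpha_n\}\subset(0,1)$ is nonincreasing and tends to $0$. We write $q_n=1-\alpha_n$.

**Algorithm 3.1**

Choose anchors $(x,w)$ and initial points $(x_1,w_1)$. Let $J$ be a selection of the normalized duality mapping of $E_3$.

**Step 1.** $\nabla f(d_n)=\nabla f(x_n)-\gamma S^*J(Sx_n-Kw_n)$.

**Step 2.** $y_n=(\nabla f+B)^{-1}(\nabla f(d_n)-Ad_n)$ and $\nabla f(u_n)=\nabla f(y_n)-Ay_n+Ad_n$.

**Step 3.** $\nabla f(x_{n+1})=\alpha_n\nabla f(x)+q_n\nabla f(u_n)$.

In the second block, put $\nabla g(\hat d_n)=\nabla g(w_n)+\gamma K^*J(Sx_n-Kw_n)$, and obtain $\hat y_n$ and $w_{n+1}$ from Steps 2 and 3 with $g,\hat A,\hat B,w$.

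**Remark 1.** This is the algorithm of [1] with $T=\nabla f$, $G=\nabla g$, $\sigma_n=0$, $\gamma_n=\gamma$ and $\lambda_n=\delta_n=1$. Under (A2) and (A3), the step-size rules of [1] permit these choices. Inertia is treated in Section 4.2.

Define
$$\operatorname{res}_n=\operatorname{dist}(0,(A+B)y_n)+\operatorname{dist}(0,(\hat A+\hat B)\hat y_n)+\|Sy_n-K\hat y_n\|,$$
and let $R$ be the largest of $\|x-p\|$, $\|x_1-p\|$, $\|w-\hat p\|$, $\|w_1-\hat p\|$. For given weights, let $\mathcal S_n$ be the supremum of $\operatorname{res}_n/R$ over all data satisfying (A1)–(A3) with $R>0$. Let $\mathcal R_n$ be the same supremum over single inclusions. Replacing $f$ by $t^2f(\cdot/t)$, $A$ by $tA(\cdot/t)$, $x$ by $tx$, and so on, preserves the assumptions and multiplies the whole run by $t>0$. We call this *scaling*.

A problem is *linear* if its spaces are Hilbert spaces and the graphs of $A,\hat A,B,\hat B$ are subspaces. The origin is then a solution. A *model* is a linear problem with initial data such that:

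- $f^*=\frac12\|\cdot\|^2+h_0$, with $\nabla h_0(0)=0$ and $\operatorname{Lip}(\nabla h_0)\le(1-\mu)/2$;
- $\nabla f(x)$, $\nabla f(x_1)$, $w$ and $w_1$ have norm at most $2$.

For the run on a model, put
$$P_k=\{\nabla f(y_{k-1}),\ \nabla f(x_k),\ \nabla f(d_k)\},$$
omitting the first point when $k=1$. The next lemma converts a displacement of these sets into a residual.

**Lemma 4.** There are an integer $N\ge10^6$ and $c>0$, depending only on $\mu$, with the following property. Let $n>m\ge8N^3$ be integers with $\alpha_{n-m}\le1/(Nm)$. Suppose that, for some $v>0$, a model satisfies
$$\operatorname{dist}(P_l,P_k)\ge v\min\{k-l,m\}\qquad(1\le l<k\le n+1,\ \ k\ge n-m/2). \tag{2}$$
Then some linear problem has $R\le11$ and $\operatorname{res}_n\ge cvm$. It is a single inclusion if the model is one.

*Proof.* Fix a smooth real function $\psi$ supported in $[1,2]$ with $\int\psi^2=1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Until $N$ is chosen, constants depend only on $\psi$ and $\chi$.

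*Part 1: a wave packet.* Regard $L=L_2((0,1);\mathbb C)$ as a real Hilbert space. The operator $(Mz)(\omega)=i\omega z(\omega)$ is bounded and skew. For $t\ge N^3$ put
$$b_t(\omega)=\chi(t/m)\sqrt{t/N}\,\psi(\omega t/N),\qquad W(t)=e^{i\omega t}b_t,$$
$$V(t)=M^{-1}\big(W(t+1)-W(t)\big)-W(t).$$
The function $b_t$ is supported in $[N/t,2N/t]$, and $\|\partial_t^jb_t\|\le Ct^{-j}$ for $j=1,2$. Hence
$$\|W\|\le1,\qquad\|W'\|\le CN/t,\qquad\|W''\|\le CN^2/t^2.$$
Also $M^{-1}W'=W+U$, where $U=e^{i\omega t}M^{-1}\partial_tb_t$ satisfies $\|U\|\le C/N$ and $\|U'\|\le C/t$. Since $V(t)=\int_0^1(W(t+r)-W(t)+U(t+r))\,dr$, we obtain
$$\|V\|\le C/N,\qquad\|V'\|\le C/t. \tag{3}$$

Let $N^3\le t\le m/4$, $t'>t$, $\lambda\ge\frac12$ and $\lambda'\in\mathbb R$. Multiplying by $e^{-i\omega t'}$ and keeping the imaginary part gives
$$\|\lambda W(t)-\lambda'W(t')\|^2\ge\frac14\int\psi(s)^2\sin^2(su)\,ds\ge c\min\{1,u\}^2,\qquad u=\frac{N(t'-t)}t. \tag{4}$$
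The last inequality holds because the integral is continuous and positive for $u>0$, is of order $u^2$ near $0$, and tends to $\frac12$ at infinity.

*Part 2: the prescribed trajectory.* For $1\le k\le n+1$ put $t_k=N^3+n+1-k$. Let $\Pi_k=\prod_{i=n-m}^{k-1}q_i$, with empty products equal to $1$. Then $0\le\Pi_{k-1}-\Pi_k\le1/(Nm)$ and $\Pi_k\ge1-2/N$. Define
$$z_k=\Pi_kW(t_k),\qquad z_k^-=\Pi_{k-1}W(t_k),\qquad e_k=\Pi_{k-1}V(t_k).$$
Call $k$ *active* if $t_k<m/2$. Active indices exceed $n-m/2$, and all three vectors vanish at inactive indices. For $k\ge2$,
$$z_k^-+M(z_k^-+e_k)=z_{k-1},\qquad z_k=q_{k-1}z_k^-. \tag{5}$$

Define affine functions on $L$ by $\ell_1=0$ and $\ell_k(z)=\ell_{k-1}(z)+\langle e_k-e_{k-1},z-z_k\rangle$. Thus $\nabla\ell_k=e_k$.

Let $l<k$ with $k$ active, and put $\tau=(k-l)/t_k$. The points $z_i,z_i^-$ with $l\le i\le k$ form a set of diameter at most $CN\tau$. By (3), $\sum_{l<i\le k}\|e_i-e_{i-1}\|\le C\tau$. Hence, for $z$ in this set,
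$$\|e_k-e_l\|\le C\tau,\qquad|\ell_k(z)-\ell_l(z)|\le CN\tau^2. \tag{6}$$

We also need a bound for distant indices. Put $\mathcal E_k=\ell_k(z_k)+\frac12\|z_k\|^2$, which vanishes at inactive indices. For active $k$, write $y=z_k^-+e_k$. The estimates just proved, with $l=k-1$, give
$$\mathcal E_k-\mathcal E_{k-1}=\Big\langle e_{k-1}+\frac{z_k+z_{k-1}}2,\,z_k-z_{k-1}\Big\rangle=\langle y,z_k-z_{k-1}\rangle+O(N^2/t_k^2).$$
By (5) and skewness, $\langle y,z_k-z_{k-1}\rangle=\langle y,z_k-z_k^-\rangle=O(1/(Nm))$. There are at most $m$ active indices, and $\sum_kN^2/t_k^2\le2/N$. Therefore $|\mathcal E_k|\le C/N$, and (3) yields
$$\ell_k(z)=-\tfrac12\|z_k\|^2+O(1/N)\qquad(\|z\|\le1). \tag{7}$$

*Part 3: the kernel.* Put $\delta=vm/N$. Let $\tilde P_k\subset E_1\oplus L$ consist of the points
$$(\nabla f(y_{k-1}),\delta z_k^-),\qquad(\nabla f(x_k),\delta z_k),\qquad(\nabla f(d_k),\delta z_k),$$
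again omitting the first when $k=1$. Attach to each of them the affine function $(\xi,z)\mapsto\delta^2\ell_k(z/\delta)$.

We check the hypotheses of Lemma 2 with $\eta=C/N$. It suffices to consider a point of $\tilde P_l$ and a point of $\tilde P_k$, with $l<k$ and $k$ active. Let $D$ be their distance, and let $\delta z$ be the $L$-component of either one.

Suppose that $t_l\le m/4$, and put $\varrho=\min\{1,N\tau\}$. By (4), $D\ge c\delta\varrho$. Both $\|z_l\|$ and $\|z_k\|$ lie in $[1-2/N,1]$. So (3), (6) and (7) give
$$\|e_k-e_l\|\le C\varrho/N,\qquad|\ell_k(z)-\ell_l(z)|\le C\varrho^2/N.$$

Suppose that $t_l>m/4$, and put $\varrho=\min\{1,(k-l)/m\}$. By (2), $D\ge N\delta\varrho$. If $k-l\le m/8$, then $\tau\le8\varrho$ and we use (6). Otherwise $\varrho\ge\frac18$ and we use (3) and (7). In both cases,
$$\|e_k-e_l\|\le C\varrho,\qquad|\ell_k(z)-\ell_l(z)|\le CN\varrho^2.$$

These estimates prove the hypotheses. They also give $D>0$, so the attachment is unambiguous. Choosing $N$ large, we obtain $h$ with $\operatorname{Lip}(\nabla h)\le(1-\mu)/2$ and $\nabla h=(0,\delta e_k)$ on $\tilde P_k$.

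*Part 4: the problem.* On $E_1\oplus L$ take
$$\tilde f^*(\xi,z)=f^*(\xi)+\tfrac12\|z\|^2+h(\xi,z),\qquad\tilde A=A\oplus0,\qquad\tilde B=B\oplus M.$$
Let $\tilde S$ apply $S$ to the first component, and keep the second block unchanged. Choose the anchor and the initial point with dual images $(\nabla f(x),0)$ and $(\nabla f(x_1),0)$. Then $\tilde f\in\mathcal F_\mu$, $\|\tilde x_1\|\le3$ and $\|\tilde x-\tilde x_1\|\le8$.

On $\tilde P_k$ we have $\nabla\tilde f^*(\xi,z)=(\nabla f^*(\xi),z+\delta e_k)$. By (5) and induction, the points listed in $\tilde P_k$ are exactly the dual iterates of the new run. In particular, $\tilde y_n=(y_n,\delta(z_{n+1}^-+e_{n+1}))$. By (5) and (4),
$$\operatorname{res}_n\ge\delta\|M(z_{n+1}^-+e_{n+1})\|=\delta\Pi_n\|W(N^3+1)-W(N^3)\|\ge cvm/N^3. \tag{8}$$
∎

We next build models that move far. Put $\varepsilon=10^{-6}(1-\mu)$ and $\Lambda_k=\max\{1,k\alpha_k\}$. For a given $n$, set
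$$\alpha=\frac1n\max_{k\le n}\Lambda_k,\qquad m=\Big\lfloor\frac1{2N\alpha}\Big\rfloor,\qquad j=n-m. \tag{9}$$
Then $\alpha\to0$ as $n\to\infty$, $m\le n/(2N)$, and $\alpha_k\le n\alpha/k$ for $k\le n$. In particular, for large $n$ we have $\alpha_k\le2\alpha\le1/(Nm)$ whenever $k\ge j-1$.

**Lemma 5.** There is $c=c(\mu,\theta,\gamma)>0$ such that the following hold for all sufficiently large $n$.

(i) $\mathcal S_n\ge c\sqrt{\Lambda_n/(n\alpha)}$.

(ii) If $\alpha_n\ge\alpha/2$ and $\alpha_{k-1}-\alpha_k\le\varepsilon\alpha_n^{3/2}$ for $j\le k\le n$, then $\mathcal R_n\ge c\sqrt{\alpha_n}$.

*Proof.* *Part 1: the models.* Put $\omega=\sqrt\alpha$, $\kappa=\theta\varepsilon$ and $\varepsilon'=\varepsilon/\sqrt{1-\varepsilon^2}$. We use repeatedly that $\omega\to0$. On $E_1=\mathbb R\times\mathbb C$ define
$$\Phi(s,z)=\sqrt{s^2+|z|^2},\qquad\varsigma=s-\varepsilon\Phi,\qquad f^*=\tfrac12\varsigma^2+\tfrac12|z|^2.$$
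Here $h_0=-\varepsilon s\Phi+\frac12\varepsilon^2\Phi^2$. The Hessian of $s\Phi$ has norm at most $3$ away from the origin, so $\operatorname{Lip}(\nabla h_0)\le4\varepsilon$. Moreover,
$$\nabla f^*(s,z)=\big((1-\varepsilon s/\Phi)\varsigma,\ (1-\varepsilon\varsigma/\Phi)z\big).$$
Hence $\nabla f(0,\zeta)=(\varepsilon'|\zeta|,\zeta)$, and $\varsigma$ vanishes at this point. Let
$$A(s,z)=(0,i\theta z),\qquad B(0,z)=\mathbb R\times\{i(\omega-\theta)z\},\qquad B(s,z)=\emptyset\quad(s\ne0).$$
The mapping $B$ is the normal cone of a subspace plus a skew operator, so it is maximal monotone. A number $\rho_1\ge0$ will be chosen in Part 2.

For (i), take $E_2=E_3=\mathbb R$, $g(w)=w^2/2$, $\hat A=\hat B=0$, $S(s,z)=s$ and $Kw=\nu w$, where $\nu=\sqrt{\Lambda_n/n}\le\omega$. Take $w=w_1=1$, $x=0$ and $x_1=(0,\rho_1)$. Put
$$\beta=\gamma\nu/4,\qquad\beta_k=\gamma(\nu w_k-Sx_k).$$

For (ii), take the single inclusion with $\nabla f(x)=(1,0)$ and $\nabla f(x_1)=(\varepsilon'\rho_1+\alpha_n,\rho_1)$. Put
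$$\beta=\beta_1=\alpha_n,\qquad\beta_k=\alpha_{k-1}\quad(k\ge2).$$

In both cases write $\nabla f(d_k)=(s_k,z_k)$, $y_k=(0,\zeta_k)$, $\rho_k=|z_k|$ and $\rho_k'=|\zeta_k|$. Let $\varsigma_k,\Phi_k$ be the values of $\varsigma,\Phi$ at $(s_k,z_k)$, and put
$$\phi_k=\kappa\varsigma_k\rho_k/\Phi_k-\omega\rho_k,\qquad\lambda=(1+i(\omega-\theta))^{-1}.$$
Note that $|\lambda|\le1$ and $\operatorname{Re}\lambda\ge\frac12$. Step 2 of the algorithm gives
$$\zeta_k=z_k+i\lambda(\kappa\varsigma_k/\Phi_k-\omega)z_k,\qquad\nabla f(u_k)=(\varepsilon'\rho_k',\ z_k-i\omega\zeta_k).$$
With the conventions $\rho_0'=\rho_1$ and $q_0=1$, it follows that
$$\rho_k'=|\rho_k+i\lambda\phi_k|,\qquad\rho_{k+1}=q_k|(1-i\omega)\rho_k+\omega\lambda\phi_k|,\qquad s_k=\bar s_k+\beta_k, \tag{10}$$
where $\bar s_k=q_{k-1}\varepsilon'\rho_{k-1}'$. In case (i), $\nabla f(x_k)=(\bar s_k,z_k)$.

When $\varsigma_k>0$, we have $\max\{\varsigma_k,\rho_k\}\le\Phi_k\le2(\varsigma_k+\rho_k)$, and so
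$$\tfrac14\min\{\varsigma_k,\rho_k\}\le\varsigma_k\rho_k/\Phi_k\le\min\{\varsigma_k,\rho_k\}. \tag{11}$$

Let $k\le n+1$, and suppose that $|\phi_i|\le\beta$ and $\omega\rho_i\le\beta$ for all $i<k$. We claim that
$$\beta_k\ge\beta,\qquad\tfrac12\beta_k\le\varsigma_k\le2\beta_k,\qquad\text{and }\beta_k\le5\beta\text{ in case (i) or if }k\ge j. \tag{12}$$
This is clear for $k=1$, and we continue by induction. The points $\nabla f(u_{k-1})$ and $\nabla f(y_{k-1})$ have the same first coordinate and are at distance at most $3\beta$. By homogeneity, $|\varsigma(\bar s_k,z_k)|\le3\varepsilon\beta$. Thus $|\varsigma_k-\beta_k|\le\varepsilon|\beta_k|+3\varepsilon\beta$, and only the bounds on $\beta_k$ remain.

In case (ii) they follow from (A4) and $2\alpha\le4\beta$. In case (i) we have $|Sx_k|\le\beta\le\nu/16$ and
$$1-w_{i+1}=q_i(1-w_i+\nu\beta_i).$$
Hence $0\le1-w_k\le5\nu\beta\min\{n,1/\alpha_n\}=5\gamma/4\le\frac12$. This gives $\beta\le\beta_k\le5\beta$ and proves the claim.

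*Part 2: timing.* The quantity $\max_{k\le j}\rho_k$ depends continuously on $\rho_1$, vanishes for $\rho_1=0$, and is at least $\rho_1$. Choose $\rho_1\in(0,\beta]$ so that it equals $\beta$. By induction, (10)–(12) give
$$\kappa\rho_k/16\le\phi_k\le\kappa\rho_k,\qquad\rho_{k+1}\ge q_k(1+\kappa\omega/32)\rho_k\qquad(k\le j).$$
By (A4), the mean of $-\log q_i$ over $k\le i<j$ is at most its mean over $1\le i<j$. The latter is at most
$$\frac{2}{q_1n}\sum_{i\le n}\min\Big\{1,\frac{n\alpha}i\Big\}\le\frac{2\alpha(1+\log(1/\alpha))}{q_1}=o(\omega).$$
Hence $\rho_k\le\rho_j$ for all $k\le j$, and so $\rho_j=\beta$.

*Part 3: steady growth.* Put $v_0=\kappa\omega\beta$, and write $\Delta\rho_k=\rho_{k+1}-\rho_k$, and similarly for other sequences. We claim that, for $j\le k\le n$,
$$\alpha\rho_k\le10^{-4}v_0,\qquad\kappa\beta/16\le\phi_k\le10\kappa\beta,\qquad v_0/100\le\Delta\rho_k\le11v_0. \tag{13}$$
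If this holds before $k$, then $\beta\le\rho_k\le\beta+11v_0m$. This gives the first bound, since $N\ge10^6$. The second follows from (11) and (12). The third follows from (10), which gives
$$\tfrac12q_k\omega\phi_k-2\alpha\rho_k\le\Delta\rho_k\le\tfrac12\alpha\rho_k+\omega\phi_k.$$

We show that $\rho_k'$ also grows steadily. For $|\phi|\le\rho/3$, the derivative of $|\rho+i\lambda\phi|$ in $\rho$ lies in $[\frac12,1]$. Thus, for $j\le k<n$,
$$\tfrac12\Delta\rho_k-|\Delta\phi_k|\le\Delta\rho_k'\le\Delta\rho_k+|\Delta\phi_k|. \tag{14}$$

Let $j<k<n$. Then (13) and (14) give $|\Delta\bar s_k|\le|\Delta\phi_{k-1}|+12v_0$. In case (ii), $|\Delta\beta_k|\le\varepsilon\omega\beta$ by hypothesis. In case (i), $|\Delta w_k|\le3\alpha$, and $Sx_k$ is a $2$-Lipschitz function of $(\bar s_k,\rho_k)$. So in both cases
$$|\Delta s_k|\le\varepsilon\omega\beta+3|\Delta\bar s_k|+2\Delta\rho_k\le\varepsilon\omega\beta+3|\Delta\phi_{k-1}|+58v_0.$$
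Both partial derivatives of $s\rho/\sqrt{s^2+\rho^2}$ are bounded by $1$. Therefore
$$|\Delta\phi_k|\le\kappa|\Delta s_k|+3\kappa\Delta\rho_k\le\tfrac12|\Delta\phi_{k-1}|+100\varepsilon v_0.$$
Since $|\Delta\phi_j|\le\beta$ and $2^{-m/4}=o(\omega)$, we get $|\Delta\phi_k|\le10^{-3}v_0$ for $k\ge j+m/4$. By (14),
$$\Delta\rho_k'\ge v_0/250\qquad(j+m/4\le k<n). \tag{15}$$

*Part 4: separation.* Let $l,k$ be as in (2), and put $r=v_0\min\{k-l,m\}$. Parts 2 and 3 give
$$\rho_k-\rho_l\ge r/200,\qquad|\rho_{i-1}'-\rho_i|\le2\beta\quad(1\le i\le n+1). \tag{16}$$
We also have
$$q_{k-1}\rho_{k-1}'-\rho_{l-1}'\ge r/400. \tag{17}$$
If $l-1\ge j+m/4$, this follows from (15) and the first bound in (13). Otherwise $r\ge v_0m/5$, so $\beta=o(r)$, and it follows from (16).

Now take one point from $P_l$ and one from $P_k$.

- If neither comes from a $y$-iterate, their distance is at least $r/200$, by (16).
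- If both do, it is at least $r/400$, by (17).
- If one comes from a $y$-iterate and the other from a $d$-iterate, their distance is at least $r/200-2\beta$, by (16). It is also at least $\beta/4$, by (12), because $\varsigma$ is $2$-Lipschitz. Hence it is at least $r/1800$.
- It remains to compare a $y$-iterate with an $x$-iterate in case (i), since $x_k=d_k$ in case (ii). By (17), the first coordinates of the two dual points differ by at least $\varepsilon r/400$.

Thus (2) holds with $v=\varepsilon v_0/400$. Lemma 4 gives a residual of at least $cv_0m\ge c\beta/\sqrt\alpha$, which proves (i) and (ii). ∎

**Theorem 1.** Under (A4), there is $c=c(\mu,\theta,\gamma)>0$ such that, for all sufficiently large $n$,
$$\mathcal S_n\ge c\Big(\Lambda_n\Big/\max_{k\le n}\Lambda_k\Big)^{1/2}.$$
In particular, $\limsup_n\mathcal S_n>0$. If $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, then $\mathcal S_n\ge c$ for all large $n$. These bounds already hold for linear problems with $E_2=E_3=\mathbb R$.

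*Proof.* The inequality is Lemma 5(i). If $\{\Lambda_n\}$ is bounded, its right side is bounded away from zero. Otherwise $\Lambda_n=\max_{k\le n}\Lambda_k$ for infinitely many $n$. For power weights, $\{\Lambda_n\}$ is nondecreasing. ∎

For a single inclusion we need one more model, whose motion is caused by the decay of the weights. Given $\omega>0$, put $\alpha_0=\alpha_1$, $b_0=1$, and
$$(1+\omega)b_{k+1}=\alpha_k+(1-\alpha_k)b_k,\qquad v_k=b_{k-1}-b_k.$$
Then $b_k\in(0,1]$, $v_1>0$, and
$$(1+\omega)v_{k+1}=q_kv_k+(\alpha_{k-1}-\alpha_k)(1-b_{k-1}). \tag{18}$$
So $b_k$ decreases. From this and the recursion,
$$\alpha_k(1-b_k)\le\omega b_k,\qquad b_{k+i}\le(1+\omega)^{-i}+\alpha_k/\omega. \tag{19}$$

**Lemma 6.** Let $m\ge8N^3$ and $j\ge1$ be any integers with $\omega\le1/m$ and $\alpha_j\le1/(Nm)$. Then $\mathcal R_{j+m}\ge cmv_j$, where $c$ depends only on $\mu$.

*Proof.* Take $E_1=\mathbb R^2$ with the quadratic kernel, $A=0$ and $x=x_1=(1,1)$. Let $B(0,b)=\mathbb R\times\{\omega b\}$, with $B$ empty elsewhere. Then $y_k=(0,b_k)$, and $P_k$ lies on the line through $(0,b_{k-1})$ and $(1,1)$.

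Put $n=j+m$ and let $l,k$ be as in (2). The points of $P_k$ have first coordinate at most $\frac12$, and the lines have slopes in $[0,1]$. Hence $\operatorname{dist}(P_l,P_k)\ge(b_{l-1}-b_{k-1})/3$. By (18), $v_i\ge(q_j/(1+\omega))^mv_j\ge v_j/6$ for $j\le i\le n$. So (2) holds with $v=v_j/36$, and Lemma 4 applies. ∎

**Theorem 2.** (i) If $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, then for all large $n$,
$$c\,n^{-\min\{a/2,\,1-a\}}\le\mathcal R_n\le C\,n^{-\min\{a/2,\,1-a\}}.$$

(ii) For every sequence satisfying (A4), $\limsup_nn^{1/3}\mathcal R_n>0$.

The lower bounds already hold for linear problems.

*Proof.* *Lower bound in (i).* Lemma 5(ii) applies for large $n$ and gives $\mathcal R_n\ge cn^{-a/2}$.

Next take $m=\lfloor n^a/(2N)\rfloor$, $\omega=1/m$ and $j=n-m$. Then $\alpha_k\le1/(Nm)$ for $k\ge n/2$, so (19) gives $b_k\le\frac34$ for $k\ge n-3m$. Iterate (18) over $j-m\le k<j$, using $\alpha_{k-1}-\alpha_k\ge an^{-a-1}$. This gives $v_j\ge cmn^{-a-1}$, and Lemma 6 yields $\mathcal R_n\ge cn^{a-1}$.

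*Upper bound in (i).* By scaling, assume that $R=1$. Put $b=\min\{a,2-2a\}$ and $t_n=\alpha_n/q_n$. The operator $A+B+t_n\nabla f$ is maximal monotone and strongly monotone. Hence there is $p_n$ with
$$t_n(\nabla f(x)-\nabla f(p_n))\in(A+B)p_n.$$
Monotonicity between $p_n$ and $p$ gives $\|p_n-p\|\le\mu^{-2}$. Monotonicity between $p_n$ and $p_{n+1}$ gives
$$\|p_{n+1}-p_n\|\le C|t_n-t_{n+1}|/t_n\le C/n.$$

Put $F_n=D_f(p_n,x_n)$ and $s_n=\|y_n-x_n\|$. The function $\xi\mapsto D_f(p_n,\nabla f^*(\xi))$ is convex, has gradient $\nabla f^*(\xi)-p_n$, and vanishes at $\nabla f(p_n)$. Using this and then Lemma 1, we get
$$\begin{aligned}D_f(p_n,x_{n+1})&\le q_nD_f(p_n,u_n)+\alpha_n\langle x_{n+1}-p_n,\nabla f(x)-\nabla f(p_n)\rangle\\&\le q_n(F_n-cs_n^2)+\alpha_n\langle x_{n+1}-y_n,\nabla f(x)-\nabla f(p_n)\rangle.\end{aligned}$$
Steps 2 and 3 give $\|x_{n+1}-y_n\|\le C(s_n+\alpha_n+\alpha_n\sqrt{F_n})$. By Young's inequality,
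$$D_f(p_n,x_{n+1})\le(1-\alpha_n/2)F_n-cs_n^2+C\alpha_n^2. \tag{20}$$
The three-point identity and Young's inequality then give
$$F_{n+1}\le(1+\alpha_n/4)D_f(p_n,x_{n+1})+\frac C{n^2\alpha_n}\le(1-\alpha_n/4)F_n+C\alpha_nn^{-b}.$$
By Lemma 3, $F_n\le Cn^{-b}$. So (20) gives $s_n^2\le Cn^{-b}$. Finally, $\operatorname{res}_n\le\|\nabla f(x_n)-\nabla f(u_n)\|\le Cs_n$.

*Proof of (ii).* Suppose first that $k^{2/3}\alpha_k$ is unbounded. Let $n'\to\infty$ through the indices at which this sequence attains a new maximum, and put $a'=\alpha_{n'}$. Then $k\alpha_k\le n'a'$ for $k\le n'$. For $n\in[n'/2,n']$, the number $\alpha$ in (9) therefore satisfies $a'\le\alpha_n\le\alpha\le2a'$.

At most $4/(\varepsilon\sqrt{a'})$ indices $k\in[n'/4+1,n']$ satisfy $\alpha_{k-1}-\alpha_k>\varepsilon(a')^{3/2}$. Each lies in the window $[j,n]$ of (9) for at most $2/a'$ values of $n$. Since $(a')^{-3/2}=o(n')$, Lemma 5(ii) applies to some $n\in[n'/2,n']$. Along these indices, $n^{1/3}\mathcal R_n\to\infty$.

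Suppose now that $\alpha_k\le\Gamma k^{-2/3}$ for all $k$. Take $m$ large and $\omega=1/(Nm)$. By (19), $b_{j_1}\le\frac14$ for $j_1=2\lceil(8\Gamma/\omega)^{3/2}\rceil$. Let $j_0$ be the first index with $b_{j_0}\le\frac12$. By (19) again, $\alpha_j\le\omega$ for $j\ge j_0$. Hence Lemma 6 gives
$$\frac14\le\sum_{j=j_0}^{j_1}v_j\le\frac Cm\sum_{j=1}^{j_1}\mathcal R_{j+m}.$$
If $\mathcal R_n=o(n^{-1/3})$, the right side is $o(j_1^{2/3}/m)=o(1)$ as $m\to\infty$, a contradiction. ∎

## 4 | APPLICATION

### 4.1 | Arbitrarily Slow Convergence on One Problem

The problems above depend on $n$, but they can be combined.

**Corollary 1.** Assume (A4) and let $\epsilon_n\to0$. There is one linear problem satisfying (A1)–(A3), with fixed initial data, for which $\operatorname{res}_n\ge\epsilon_n$ for infinitely many $n$.

*Proof.* By the proof of Theorem 1, there are $c>0$, indices $n_i\to\infty$ with $\epsilon_{n_i}\le c2^{-i}$, and linear problems with $R\le11$ and $\operatorname{res}_{n_i}\ge c$. Their conjugate kernels are $\frac12\|\cdot\|^2+h_i$, where $\|\nabla h_i(0)\|\le1$, and we may assume that $h_i(0)=0$.

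Scale the $i$th problem by $2^{-i}$ and take Hilbert direct sums of the spaces and operators. The function $\sum_i4^{-i}h_i(2^i\xi_i)$ is finite and has a $(1-\mu)$-Lipschitz gradient. So (A1)–(A3) hold. The algorithm acts separately on the summands, and the $i$th summand gives $\operatorname{res}_{n_i}\ge c2^{-i}$. ∎

### 4.2 | Inertial Steps

The proof in [1] uses that the inertial step moves $\nabla f(x_n)$ and $\nabla g(w_n)$ by at most $r_n<\mu/2$.

**Corollary 2.** The lower bounds of Theorems 1 and 2 remain valid if, before each Step 1, the points $\nabla f(x_n)$ and $\nabla g(w_n)$ are moved by vectors of norm at most $1$, chosen by any rule.

*Proof.* Fix $n$ and scale the problem from Lemma 4 by $t$. Every step is Lipschitz with a constant independent of $t$. So the perturbations change $y_n$ by an amount that is bounded independently of $t$. The lower bound in (8) is the norm of $M$ applied to the $L$-component of $y_n$, so it also changes by a bounded amount. Divide by $R$ and let $t\to\infty$. ∎

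### 4.3 | Comparison with Quadratic Kernels

The following standard argument gives the left column of the table in Section 1.

**Corollary 3.** Consider a linear problem satisfying (A2) and (A3), with $f=\frac12\|\cdot\|^2$, $g=\frac12\|\cdot\|^2$ and $\alpha_n=(n+1)^{-a}$, $0<a<1$. Then $\operatorname{res}_n\le CRn^{-a/2}$. For a single inclusion, $\operatorname{res}_n\le CRn^{-a}$.

*Proof.* Assume that $R=1$. Write $X_n=(x_n,w_n)$ and $P=(p,\hat p)$, and let $U$ be the linear map defined by Steps 1 and 2. Step 1 decreases the squared distance to $P$ by at least $\gamma\|Sx_n-Kw_n\|^2$. Together with Lemma 1, this gives
$$\|UX_n-P\|^2\le\|X_n-P\|^2-c\operatorname{res}_n^2. \tag{21}$$
The same inequality at an arbitrary point, with $P=0$, shows that $\|U\|\le1$. The iterates stay within a constant distance of $P$, and
$$\|X_{n+2}-X_{n+1}\|\le q_{n+1}\|X_{n+1}-X_n\|+C\alpha_n/n.$$
By Lemma 3, $\|X_{n+1}-X_n\|\le C/n$. Hence $\|X_n-UX_n\|\le Cn^{-a}$, and (21) gives the first claim. For a single inclusion, $x_n-Ux_n\in(A+B)y_n$. ∎

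## 5 | CONCLUSION

With constant step sizes and nonincreasing weights, the convergence theorem of [1] admits no uniform last-iterate residual rate for split equality problems, even for linear data and nearly quadratic kernels. For a single Lipschitz inclusion without inertia, the best order is $n^{-1/3}$, attained by $\alpha_n=(n+1)^{-2/3}$. The choice $\alpha_n=1/(n+1)$ gives no uniform rate.

Our bounds do not address the best iterate, nonmonotone weights, a fixed finite dimension, or kernels with uniformly bounded third derivatives.
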